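\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[boxed,linesnumbered,noend,noline]{algorithm2e}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand\eps{\varepsilon}
\newcommand\SIGMA{\boldsymbol\sigma}
\newcommand\G{\boldsymbol G}
\newcommand\minf{m_{\mathrm{inf}}}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\SPIV{\texttt{SPIV}}
\newcommand\COMP{\texttt{COMP}}

\begin{document}

\title{Optimal two-stage group testing without spatial coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $k\sim n^\theta$ out of $n$ individuals are infected, where $0<\theta<1$. Hahn-Klimroth and Loick proved that two stages with $(1+\eps)k\log_2(n/k)$ pooled tests in total suffice to find them in polynomial time with high probability. Their proof rests on the analysis of a spatially coupled test design. We give a short, self-contained proof. The population is cut into blocks that typically hold few infected individuals, and the labels of these individuals are found one digit at a time by exhaustive search. The only probabilistic tools are the union bound and the inequalities of Markov and Chebyshev. The running time is $O(n^2)$ for all $\theta$ and $\eps$.
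\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}
In group testing, introduced by Dorfman \cite{Dorfman}, a test is applied to a set of individuals and reveals whether that set has an infected member. The task is to find all $k$ infected members of a population of size $n$ with few tests. Since $m$ tests distinguish at most $2^m$ of the $\binom nk$ possibilities, for $k\sim n^\theta$ every reliable procedure needs at least $(1-o(1))\minf$ tests, where
\begin{equation}\label{eq_minf}
\minf=\frac{1-\theta}{\ln 2}\,n^\theta\ln n\sim k\log_2(n/k).
\end{equation}

Scarlett showed that this bound can be attained in two stages if running time is ignored \cite{Scarlett1}, and in three stages by an efficient algorithm \cite{Scarlett2}. Hahn-Klimroth and Loick \cite{HL} obtained two stages and polynomial time together; their result also appears as \cite[Theorem~1.3]{CGHL}. The difficulty lies in the first stage, which has to locate almost all infected individuals. For this they invoke the \SPIV\ algorithm of Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL}. It decodes a chain of overlapping compartments one after another, and its analysis requires large deviation estimates for optimally weighted scores as well as control over the errors passed along the chain.

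We replace this first stage by an elementary one. With only a handful of infected individuals, a classical union bound shows that random tests and exhaustive search attain the counting bound. We reduce to that case by cutting the population into blocks. To keep the search fast, we give the members of a block labels with several digits and search for each digit separately. This loses the information as to which digits belong together. But there are so few ways of combining them that the second stage can test every combination.

\subsection{Results and notation}
We use the model of \cite{HL}. Let $V$ be a set of $n$ individuals, let $k\sim n^\theta$ be given, and let $\SIGMA\in\{0,1\}^V$ be uniformly distributed among the vectors with $k$ ones. The members of $V_1=\{x\in V:\SIGMA_x=1\}$ are \emph{infected} and all others are \emph{healthy}. A \emph{test} is a subset of $V$. Its result is $1$ (\emph{positive}) if it meets $V_1$ and $0$ (\emph{negative}) otherwise. A \emph{design} is a possibly random list of tests. A two-stage procedure first observes the results $\hat\SIGMA^{(1)}$ of a design $\G^{(1)}$. It then chooses a design $\G^{(2)}$ and observes its results $\hat\SIGMA^{(2)}$.

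We write $[q]=\{1,\dots,q\}$. Asymptotic notation refers to $n\to\infty$ with $\theta$ fixed, $n$ is always assumed to be large, and `w.h.p.' means with probability $1-o(1)$.

\begin{theorem}[Hahn-Klimroth and Loick \cite{HL}]\label{thm_main}
For all $0<\theta<1$ and $\eps>0$ there is a two-stage procedure that uses at most $(1+\eps)\minf$ tests and returns $\SIGMA$ w.h.p. Both the construction of $\G^{(1)},\G^{(2)}$ and the decoding take polynomial time.
\end{theorem}

Our procedure does not depend on $\eps$. It uses $(1+o(1))\minf$ tests and $O(n^2)$ steps on every run.\footnote{An operation on $O(\ln n)$ bits or a toss of a biased coin counts as one step. Fair coins would do as well: rounding all biases to $\lceil3\log_2n\rceil$ binary digits changes the success probability by $O(1/n)$.}

\subsection{Related work}
The earlier efficient algorithms known to us that find almost all of $V_1$ in one stage with $(1+\eps)\minf$ tests all rely on spatial coupling; see \cite{CGHL} and its noisy counterpart \cite{Noisy}. The closest previous simplification is due to Coja-Oghlan, van der Hofstad, Krieg, M\"uller, Riddlesden and Scheftelowitsch \cite{Threshold}, who work in the more general threshold model. They dispense with the weighted scores. They retain the coupled design, a separately decoded seed, large deviation estimates and an expansion argument against error propagation. None of these is needed here.

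Each ingredient of our proof has a precedent. Lemma~\ref{lem_code} is a quantitative form of the classical random coding bound for a bounded number of infected individuals; see Freidlina \cite{Freidlina} and Seb\H o \cite{Sebo}. Dividing the population so as to isolate single infected individuals is a common device \cite{Grotesque,Damaschke,Saffron,WG}. Allowing several per block and decoding them jointly parallels the random access scheme of Ordentlich and Polyanskiy \cite{OP}. Decoding parts of a label separately and forming the product of the resulting lists is a technique of Ngo, Porat and Rudra \cite{NPR}, used for probabilistic group testing in \cite[Section~IV]{IKWO}. Coded compressed sensing \cite{ACN} splits labels in a similar way. Finally, our second stage is that of \cite{HL}, which follows \cite{Scarlett1}, and we include the standard analysis of its \COMP\ decoder \cite{Chan}. Our contribution is the observation that blocks and digits, combined at a suitable scale, lose nothing in the leading constant of \eqref{eq_minf}.

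\section{Proof of Theorem \ref{thm_main}}

The first stage produces a set $L$ of $o(k\ln n)$ candidates that w.h.p.\ contains all but $o(k)$ infected individuals. The second stage tests the candidates one by one and, at the same time, searches $V\setminus L$ for the few that were missed. The parameters are
\begin{equation}\label{eq_param}
d=\bigl\lceil\sqrt{\ln\ln n}\,\bigr\rceil,\qquad
b=\Bigl\lceil\frac{k}{d-d^{2/3}}\Bigr\rceil,\qquad
q=\bigl\lceil(n/b)^{1/d}\bigr\rceil,\qquad
t=\bigl\lceil d\log_2(d^3q)\bigr\rceil.
\end{equation}
There will be $b$ blocks, holding slightly fewer than $d$ infected individuals on average. Labels will have $d$ digits from $[q]$, and each block will spend $t$ tests per digit. From \eqref{eq_param} we read off
\begin{equation}\label{eq_asymp}
bd\sim k,\qquad \frac nb\le q^d\le 2^d\,\frac nb,\qquad
t=\log_2\frac nb+O(d\ln d)\sim(1-\theta)\log_2n,\qquad d^{2d}=o(\ln n).
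\end{equation}

We begin with the tests for a single digit. Choose sets $A_1,\dots,A_t\subseteq[q]$, independently of $\SIGMA$, by putting each element into each set independently with probability $1-2^{-1/d}$. The \emph{signature} of $S\subseteq[q]$ is the vector in $\{0,1\}^t$ that records which of $A_1,\dots,A_t$ meet $S$. Call $S$ \emph{ambiguous} if another subset of $[q]$ of the same size has the same signature.

\begin{lemma}\label{lem_code}
A fixed set $S\subseteq[q]$ with $|S|\le d$ is ambiguous with probability at most $2/d^2$.
\end{lemma}

\begin{proof}
Let $T\subseteq[q]$ satisfy $|T|=|S|$ and $|T\setminus S|=j\ge1$. For each $r\in[t]$, the set $A_r$ avoids $S$ and meets $T$ with probability
\[
2^{-|S|/d}\bigl(1-2^{-j/d}\bigr)\ge\tfrac12\bigl(1-2^{-j/d}\bigr).
\]
The same holds with $S$ and $T$ exchanged, and the two events are disjoint. So the two signatures agree in coordinate $r$ with probability at most $2^{-j/d}$, and they agree everywhere with probability at most $2^{-jt/d}\le(d^3q)^{-j}$. For each $j$ there are at most $(dq)^j$ choices of $T$. The union bound gives $\sum_{j\ge1}d^{-2j}\le2/d^2$.
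\end{proof}

\subsection*{Stage 1: A short list of candidates}
Fix a partition of $V$ into $b$ blocks of size at most $\lceil n/b\rceil$. As $\lceil n/b\rceil\le q^d$, we can fix labels $w(x)=(w_1(x),\dots,w_d(x))\in[q]^d$ that are distinct within each block. The design $\G^{(1)}$ consists of the $bdt$ tests
\[
\{x\in B: w_i(x)\in A_r\}\qquad(B\text{ a block},\ i\in[d],\ r\in[t]).
\]
By construction, the $t$ results belonging to a pair $(B,i)$ are exactly the signature of
\[
S_{B,i}=\{w_i(x):x\in B\cap V_1\},
\]
the set of $i$th digits of the infected members of $B$. We decode them as follows.

\medskip
\begin{algorithm}[H]
For every pair $(B,i)$ and every $s\in[d]$, search through the $s$-element subsets of $[q]$ and keep the first one, if any, that has the signature observed for $(B,i)$. Let $L_{B,i}$ be the union of the sets kept for $(B,i)$\;
Let $L=\bigcup_B\{x\in B: w_i(x)\in L_{B,i}\text{ for all }i\in[d]\}$\;
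\end{algorithm}
\medskip

\begin{lemma}\label{lem_missed}
Let $\kappa=\lceil kd^{-1/6}\rceil$. Then $|V_1\setminus L|<\kappa$ w.h.p.
\end{lemma}

\begin{proof}
Fix an individual $x$, let $B$ be its block, and condition on $x\in V_1$. The number $Y$ of other infected members of $B$ is hypergeometric, with mean
\[
(|B|-1)\,\frac{k-1}{n-1}\le\frac kb\le d-d^{2/3}.
\]
The variance of a hypergeometric variable is at most its mean. Hence, by Chebyshev's inequality, $Y\ge d$ has probability at most $d/d^{4/3}=d^{-1/3}$.

Now fix any value of $\SIGMA$ with $x\in V_1$ and $Y<d$. Each of $S_{B,1},\dots,S_{B,d}$ then has between $1$ and $d$ elements. By Lemma~\ref{lem_code}, with probability at least $1-2/d$ none of them is ambiguous. In that case, for each $i$, line~1 keeps $S_{B,i}$ itself when $s=|S_{B,i}|$. Thus $w_i(x)\in S_{B,i}\subseteq L_{B,i}$ for all $i$, and so $x\in L$. Altogether,
\[
\PP[x\notin L\mid x\in V_1]\le d^{-1/3}+2/d\le3d^{-1/3}.
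\]
Therefore $\EE|V_1\setminus L|\le3kd^{-1/3}$, and Markov's inequality gives $\PP[|V_1\setminus L|\ge\kappa]\le3d^{-1/6}=o(1)$.
\end{proof}

\subsection*{Stage 2a: Testing the candidates}
Every $L_{B,i}$ is a union of at most $d$ sets of size at most $d$. Since labels are distinct within a block, each block contributes at most $(d^2)^d$ candidates. By \eqref{eq_asymp}, we therefore always have
\begin{equation}\label{eq_list}
|L|\le b\,d^{2d}=o(k\ln n).
\end{equation}
The first part of $\G^{(2)}$ determines the status of these individuals without error.

\medskip
\begin{algorithm}[H]
\setcounter{AlgoLine}{2}
For every $x\in L$, conduct the test $\{x\}$ and classify $x$ by its result\;
\end{algorithm}

\subsection*{Stage 2b: Finding the missed individuals}
The second part of $\G^{(2)}$ is a random design on $V\setminus L$, drawn with fresh randomness and decoded by the \COMP\ rule.

\medskip
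\begin{algorithm}[H]
\setcounter{AlgoLine}{3}
Conduct $\lceil3\kappa\ln n\rceil$ tests, each containing each $x\in V\setminus L$ independently with probability $1/\kappa$\;
Declare $x\in V\setminus L$ healthy if it lies in a negative test from line~4, and infected otherwise\;
\end{algorithm}
\medskip

\begin{lemma}\label{lem_comp}
Condition on any $\SIGMA$ and $\G^{(1)}$ for which $|V_1\setminus L|<\kappa$. Then line~5 classifies all of $V\setminus L$ correctly with probability at least $1-n^{1-3/e}=1-o(1)$.
\end{lemma}

\begin{proof}
An infected individual lies in no negative test and is classified correctly. For a healthy $x\in V\setminus L$, each test independently contains $x$ and is negative with probability at least
\[
\frac1\kappa\Bigl(1-\frac1\kappa\Bigr)^{\kappa-1}\ge\frac1{e\kappa}.
\]
So $x$ is misclassified with probability at most $\exp(-3\kappa\ln n/(e\kappa))=n^{-3/e}$. Take the union bound over $x$.
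\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
The tests in lines 3 and 4 can all be chosen once $L$ is known, so they form a single stage. By Lemmas~\ref{lem_missed} and~\ref{lem_comp}, the output is $\SIGMA$ w.h.p. By \eqref{eq_asymp}, \eqref{eq_list} and $\kappa=o(k)$, the number of tests is
\[
bdt+|L|+\lceil3\kappa\ln n\rceil=(1+o(1))(1-\theta)k\log_2n+o(k\ln n)=(1+o(1))\minf.
\]

It remains to bound the running time. The set $[q]$ has at most $q^d\le2^dn/b$ non-empty subsets of size at most $d$, and the signature of each takes $O(dt)$ steps to compute. Over all $bd$ pairs $(B,i)$, line~1 thus takes $O(2^dd^2tn)=O(n\ln^2n)$ steps. Line~2 takes $O(nd^3)$ steps. Writing down both designs and carrying out lines 3--5 takes $O(n\minf)=O(n^2)$ steps.
\end{proof}

\section{Concluding remarks}

The two factors in the constant of \eqref{eq_minf} enter the proof at separate points. The factor $1/\ln2$ comes from Lemma~\ref{lem_code}, where each $A_r$ avoids a given $d$-element set with probability exactly $1/2$. The factor $1-\theta$ comes from the blocks: we know which block a test belongs to, so only about $\log_2(n/k)$ bits per infected individual remain to be learned. The parameter $d$ must tend to infinity so that blocks can be nearly full and yet rarely overflow. It must do so slowly enough that $d^{2d}=o(\ln n)$, which makes the candidates cheap to test.

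The exact value of $k$ is not needed. If $k$ is replaced by the upper bound $(1+\eps/2)n^\theta$ in the definitions of $b$ and $\kappa$, all three lemmas hold with the same proofs, and the number of tests becomes $(1+\eps/2+o(1))\minf$.

Our $o(1)$ terms decay very slowly, and we make no claim for populations of practical size. Spatial coupling also yields more than Theorem~\ref{thm_main}: it gives a more accurate first-stage estimate and an optimal algorithm for exact recovery in one stage \cite{CGHL}. We do not reprove those results, and the two-stage theorem does not require them.

\end{document}
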